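# SHARP LIMITS ON THE NUMBER OF KNOTS IN LOG-SPLINE MODELS

Claude

*Autonomous unpublished manuscript*

A sample of size $n$ is drawn from a continuous density on $[0,1]$ with minimum $f_0>0$. A log-spline model of fixed order $q\ge2$, with simple equally spaced knots and dimension $J\to\infty$, is fitted by maximum likelihood. Stone (1990) obtained rates of convergence for $J=o(n^{0.5-\varepsilon})$. We locate, with its constant, the value of $J$ at which each rate is lost. The parameter estimate exists and keeps its rates up to $qf_0n/\log n$. The density estimate, defined as the limit of a maximizing sequence, keeps its $L_2$ and $L_\infty$ rates up to $(q+2)f_0n/\log n$. Past this point the likelihood is unbounded if $q\ge3$. If $q=2$, the $L_\infty$ rate is lost at the same point, but the $L_2$ rate lasts until $4f_0n/\log\log n$, after which the $L_2$ error diverges. For $q=2$ the stochastic $L_2$ error is evaluated to first order for all $J=o(n)$. The lower bounds for densities apply to every nonnegative solution of the likelihood equations.

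*AMS subject classifications.* Primary 62G07; secondary 62G20, 41A15.

*Key words and phrases.* B-splines, exponential families, generalized maximum likelihood, lower bounds, thresholds.

**1. Introduction.** Let $f$ be a continuous density on $[0,1]$ with minimum $f_0>0$. A log-spline model represents $\log f$ by a spline of fixed order $q$ having $J$ coefficients. Write $\theta^*$ for the parameter with the largest expected log-likelihood and $f^*$ for its density. For equally spaced knots, Stone (1990) showed that the maximum-likelihood estimate $\hat\theta$ exists with probability tending to one, and that the fitted density satisfies
$$\|\hat f-f^*\|_2=O_P\big(\sqrt{J/n}\big),\qquad \|\hat f-f^*\|_\infty=O_P\big(\sqrt{J\log(J)/n}\big).$$
He also gave rates for $\hat\theta$ and for the fitted distribution and quantile functions $\hat F$ and $\hat Q$. These seven conclusions make up his Theorem 2. They were proved for $J=o(n^{0.5-\varepsilon})$, a condition he regarded as technical. We determine how far it can be relaxed.

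Nonexistence of $\hat\theta$ does not end the matter. As long as the likelihood is bounded, the densities along every maximizing sequence converge to a single limit, which we continue to call $\hat f$. For a histogram with an empty bin, this limit is the ordinary histogram.

For $q\ge2$, simple equally spaced knots and $J\to\infty$, the answers are as follows. Each conclusion holds if $J$ stays below $1-\varepsilon$ times the stated value, and fails if $J$ stays above $1+\varepsilon$ times that value.

| Conclusion | Limiting value of $J$ |
|---|---|
| Existence and rates of $\hat\theta$ | $qf_0\,n/\log n$ |
| $L_\infty$ rate of $\hat f$, and $L_2$ rate if $q\ge3$ | $(q+2)f_0\,n/\log n$ |
| $L_r$ rate $\sqrt{J/n}$ of $\hat f$ if $q=2$ and $2<r<\infty$ | $\frac{4(r-1)}{r-2}f_0\,n/\log n$ |
| $L_2$ rate of $\hat f$ if $q=2$ | $4f_0\,n/\log\log n$ |

The rates of $\hat F$ and $\hat Q$ need no upper bound on $J$, provided that $\hat F$ is taken to be a solution of the likelihood equations when the likelihood is unbounded.

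The last row comes from an exact formula. Suppose, for example, that $f$ is uniform, that the splines are linear with $K=J-1$ knot intervals, and that $J=o(n)$. Then
$$\|\hat f-f\|_2^2=(1+o_P(1))\,\frac Jn\,\big(1+e^{-4n/K}\log n\big).$$
So the number of observations per knot can tend to infinity while the $L_2$ error also tends to infinity.

The constants $q$ and $q+2$ can be explained informally. When $q$ consecutive knot intervals are empty, one B-spline coefficient runs to $-\infty$. This destroys $\hat\theta$, but it only makes $\hat f$ vanish on the gap. Two adjacent coefficients can do no more harm than that. With three, if $q\ge3$, one can form a nonnegative spline with an isolated zero. An observation that is alone in $q+2$ consecutive intervals can then attract an atom. The main difficulty is to show that nothing else goes wrong earlier, although the likelihood equations couple all the coefficients and some of these are infinite.

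Linear splines do not produce atoms. Instead, an isolated observation at distance $u$ from a knot produces a spike whose squared $L_2$ norm is proportional to $1/u$. Summing over the sample gives a harmonic series, and hence the factor $\log n$.

The lower bounds for densities use only nonnegativity and the likelihood equations, so another link function cannot avoid them while keeping those equations. The orthogonal projection estimate solves the same equations and has integrated variance $O(J/n)$ for every $J$, but it may be negative. The bounds thus measure the price of positivity.

The closest earlier results on the unpenalized estimate, besides Stone's, are those of Barron and Sheu (1991) and Huang (2001), which require $J^2/n\to0$ for splines. For least-squares spline regression, Huang (2003) needs only $J\log(n)/n\to0$. For general spline M-estimates in regression, Cattaneo, Feng and Shigida (2024) require $J^2/n\to0$, up to logarithms. Hou, Zhao, Li and van der Laan (2026) avoid Stone's condition by using a total variation penalty. The first row of the table is what the theory of maximal spacings suggests [Deheuvels (1984)]. We know of no antecedent for the other rows.

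Several tools are borrowed. Our $\hat f$ is the generalized maximum-likelihood estimate of Csiszár and Matúš (2008). Exponential weights are a familiar device in the stability theory of $L_2$ projections [Crouzeix and Thomée (1987)]. Here they are used in a nonlinear problem and are held constant across gaps in the data. The truncation in Lemma 10 is that of Feller's weak law for the St. Petersburg game. Section 6 adapts Stone's proof of his Theorem 1(ii).

**2. Statement of results.** Let $Y_1,\dots,Y_n$ be independent with density $f$ and distribution function $F$. Assume that $f$ is continuous on $[0,1]$, with minimum $f_0>0$ and maximum $f_1$. Fix $q\ge2$ and let $K=K_n\to\infty$. No upper bound on $K$ is imposed.

Let $\mathscr S$ consist of the $C^{q-2}$ functions on $[0,1]$ that are polynomials of degree less than $q$ between consecutive points $k/K$. Its dimension is $J=K+q-1$. Put
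$$\lambda=n/K,\qquad \rho=f_0\lambda/\log n.$$
For $\theta$ with coordinates summing to zero, let $f(\cdot;\theta)$ be the density proportional to $\exp\sum\theta_jB_j$, where the $B_j$ are the B-splines. Let $l(\theta)=\sum_i\log f(Y_i;\theta)$. The maximizer of $El(\theta)$ is $\theta^*$, with density $f^*$, distribution function $F^*$ and quantile function $Q^*$.

Set $\delta=\inf_{s\in\mathscr S}\|s-\log f\|_\infty$, which tends to zero. We use the following facts from Stone (1990, Lemma 1 and Theorem 1) and Stone (1989). They do not involve the sample size:
$$\int s(f^*-f)=0\quad(s\in\mathscr S),\qquad \|f^*-f\|_\infty=O(\delta),\qquad\|F^*-F\|_\infty=O(\delta/J).\tag1$$

The likelihood equations for a distribution function $G$ on $[0,1]$ are
$$\int s\,dG=\frac1n\sum_is(Y_i),\qquad s\in\mathscr S.\tag2$$
A probability density whose distribution function satisfies (2) is called *matching*. If $l$ is bounded above, $\hat f$ denotes the $L_1$ limit of $f(\cdot;\theta)$ as $l(\theta)\to\sup l$. By Lemma 1 this limit exists and is matching. It equals $f(\cdot;\hat\theta)$ when $\hat\theta$ exists. "With high probability" means with probability tending to one.

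**THEOREM 1.** (i) *If $\liminf\rho>1/(q+2)$, then $l$ is bounded above with high probability,*
$$\|\hat f-f^*\|_2^2=(1+o_P(1))J/n\quad\text{and}\quad\|\hat f-f^*\|_\infty=O_P\big(\sqrt{J\log(J)/n}\big).$$

(ii) *If $q\ge3$ and $\limsup\rho<1/(q+2)$, then with high probability there is no matching density and $\sup l=\infty$.*

(iii) *If $q=2$ and $\limsup\rho<1/4$, there is a $c>0$ such that, with high probability, every matching density $g$ satisfies $\|g-f^*\|_\infty\ge n^c\sqrt{J\log(J)/n}$.*

For linear splines, put
$$T=\frac{\log n}K\sum_{j=2}^{K-2}f(j/K)\,e^{-np_j},\qquad p_j=F\Big(\frac{j+2}K\Big)-F\Big(\frac{j-2}K\Big).$$

**THEOREM 2.** *Let $q=2$. Then $l$ is bounded above almost surely, and the following statements hold.*

(i) *If $\lambda\to\infty$, then $\|\hat f-f^*\|_2^2=(1+o_P(1))(1+T)J/n$.*

(ii) *If $T\to\infty$, then with high probability every matching density $g$ satisfies $\|g-f^*\|_2^2\ge TJ/(40n)$.*

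(iii) *Let $2<r<\infty$ and $\rho_r=(r-2)/(4r-4)$. If $\liminf\rho>\rho_r$, then $\|\hat f-f^*\|_r=O_P(\sqrt{J/n})$. If $\limsup\rho<\rho_r$, there is a $c>0$ such that, with high probability, every matching density $g$ satisfies $\|g-f^*\|_r\ge n^c\sqrt{J/n}$.*

By continuity of $f$, for each $\gamma>0$ there is a $c_\gamma>0$ such that, for large $n$,
$$c_\gamma e^{-4(1+\gamma)f_0\lambda}\log n\le T\le f_1e^{-4f_0\lambda}\log n.\tag3$$
Hence, for linear splines, *the $L_2$ rate $\sqrt{J/n}$ holds if and only if $T=O(1)$*. In particular, it holds if $\liminf4f_0\lambda/\log\log n>1$. If instead $\limsup4f_0\lambda/\log\log n<1$, then $\|\hat f-f\|_2\to\infty$ in probability. For uniform $f$ the necessary and sufficient condition is $4n/K\ge\log\log n-O(1)$.

**THEOREM 3.** (i) *If $\liminf\rho>1/q$, then $\hat\theta$ exists with high probability, $|\hat\theta-\theta^*|=O_P(J/\sqrt n)$ and $\max_j|\hat\theta_j-\theta_j^*|=O_P(\sqrt{J\log(J)/n})$.*

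(ii) *If $\limsup\rho<1/q$, then with high probability $\hat\theta$ does not exist.*

Let $\hat F$ be the distribution function of $\hat f$ when $l$ is bounded above, and any solution of (2) otherwise. Let $\hat Q$ be its quantile function and let $F_n$ be the empirical distribution function.

**THEOREM 4.** *For every sequence $K\to\infty$,*
$$\|(\hat F-F_n)-(F^*-F)\|_\infty=o_P(n^{-1/2}).$$
*Consequently $\|\hat F-F^*\|_\infty$ and $\|\hat Q-Q^*\|_\infty$ are $O_P(n^{-1/2})$.*

With (1), this confirms Stone's conjecture that $\|\hat F-F_n\|_\infty=o_P(n^{-1/2})$ when $J\to\infty$ and $\delta/J=o(n^{-1/2})$.

We do not treat the critical cases in which $\rho$ tends to one of the thresholds in Theorems 1, 2(iii) and 3. Multiple or unevenly spaced knots are also outside the scope of the paper.

**3. Proof of Theorem 1.** In Sections 3–5 the axis is stretched by the factor $K$. Thus $X_i=KY_i$, the knots are integers, and a function $g$ on $[0,1]$ is identified with $g(\cdot/K)$ on $[0,K]$. Then $\|g\|_r^r=K^{-1}\int|g|^r$. The measure $\mu=\lambda^{-1}\sum_i\delta_{X_i}$ has mean $f\,dx$, and $g$ is matching if $\int sg=\int s\,d\mu$ for all $s\in\mathscr S$.

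The letters $c$ and $C$ denote positive nonrandom constants, independent of $n$ and of the $\varepsilon$ introduced below. Inequalities are asserted for large $n$. Cases defined by the size of $K$ are treated along the corresponding subsequences.

The *cells* are $I_k=[k,k+1)$, $0\le k<K$. For $0\le j<J$, let $B_j$ be the restriction to $[0,K]$ of the B-spline with knots $j-q+1,\dots,j+1$. These functions are nonnegative and sum to one. We say that $B_j$ *lives on* $I_k$ if $k\le j<k+q$. The B-splines living on a cell form a basis of the polynomials of order $q$ there [de Boor (1978)]. Hence, for $s=\sum\beta_jB_j$,
$$c\sup_{I_k}(|s|+|s'|)\le\max_{k\le j<k+q}|\beta_j|\le C\int_{I_k}|s|.\tag4$$
Also, for every nonnegative measure $\nu$,
$$\nu(I_k)\le\sum_{k\le j<k+q}\int B_j\,d\nu.\tag5$$

Put $m_j=\int B_j\,d\mu$ and $\xi_j=m_j-Em_j$. By (1), $Em_j=\int B_jf^*$. For $\lambda\ge1$, Bernstein's inequality gives
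$$P(|\xi_j|>u)\le2e^{-c\lambda u^2/(1+u)},\qquad E|\xi_j|^r\le C_r\lambda^{-r/2}.\tag6$$
So if $\liminf\rho>0$, then with high probability
$$\max_j|\xi_j|\le C\sqrt{\log(J)/\lambda}\quad\text{and}\quad\max_jm_j\le C.\tag7$$

For $0<\varepsilon\le1/2$, consider $(1-\varepsilon)l(\theta)+\varepsilon\lambda\int\log f(\cdot;\theta)$. This function is strictly concave and tends to $-\infty$ along every ray, so it has a maximizer $\theta_\varepsilon$. Put $s_\varepsilon=\log f(\cdot;\theta_\varepsilon)$ and $\mu_\varepsilon=(1-\varepsilon)\mu+\varepsilon\,dx$. Then
$$\int t\,e^{s_\varepsilon}=\int t\,d\mu_\varepsilon,\qquad t\in\mathscr S.\tag8$$

**LEMMA 1.** *If $\sup l<\infty$, then $\hat f$ is well defined and matching. If $s_\varepsilon$ is bounded above uniformly in $\varepsilon$, then $\sup l<\infty$ and $e^{s_\varepsilon}\to\hat f$ in $L_1$ as $\varepsilon\to0$.*

PROOF. Jensen's inequality gives $\int s_\varepsilon\le0$. Therefore
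$$(1-\varepsilon)l(\theta_\varepsilon)\ge(1-\varepsilon)l(\theta)+\varepsilon\lambda\int\log f(\cdot;\theta)$$
for every $\theta$, and so $l(\theta_\varepsilon)\to\sup l$. Next,
$$l\Big(\frac{\theta+\theta'}2\Big)-\frac{l(\theta)+l(\theta')}2=-n\log\Big(\frac1K\int\sqrt{f(\cdot;\theta)f(\cdot;\theta')}\Big).$$
If $\sup l<\infty$, it follows that all maximizing sequences converge in Hellinger distance to one density. This density is matching by (8). Finally, $l(\theta_\varepsilon)\le n\max s_\varepsilon$. □

Divide each cell into $L$ equal subcells. Call the cell *full* if at least $2q$ of its subcells have $\mu$-mass at least $\eta$, and *thin* otherwise.

**LEMMA 2.** *Given $0<\gamma<1$, one can choose $L$ and $\eta>0$ so that any $d\le q+2$ specified cells are all thin with probability at most $Ce^{-(1-\gamma)df_0\lambda}$. If $I_k$ is full and $s=\sum\beta_jB_j$, then*
$$\max_{k\le j<k+q}|\beta_j|\le C\int_{I_k}|s|\,d\mu_\varepsilon.\tag9$$

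PROOF. If the $d$ cells are thin, some union of $d(L-2q)$ of their subcells contains at most $dL\eta\lambda$ observations. There are at most $2^{dL}$ such unions. For each of them and each $z>0$, the exponential Markov inequality bounds the probability by
$$\exp\big(zdL\eta\lambda-(1-e^{-z})(1-2q/L)df_0\lambda\big).$$
Choose $L$ and $z$ large, and then $\eta$ small.

In a full cell, select $q$ pairwise nonadjacent subcells of mass at least $\eta$. Each contains a point at which $|s|\le\eta^{-1}\int_{I_k}|s|\,d\mu$. These points are at least $1/L$ apart. Lagrange interpolation, (4) and $\mu_\varepsilon\ge\mu/2$ give (9). □

Suppose that $\liminf\rho>1/(q+2)$, and take $\gamma$ small. By (7), Lemma 2 and a union bound, the following conditions hold with high probability:

(a) $\max_jm_j\le C$.

(b) The first $10q$ cells and the last $10q$ cells are full.

(c) No $10q$ consecutive cells include $q+2$ thin ones.

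Let $D$ be the set of $j$ such that $B_j$ lives only on thin cells. Then $E|D|\le CKe^{-c\lambda}$. Under (b), the members of $D$ are far from the ends. Two members with $2\le|j-j'|\le9q$ would supply $\min(2q,q+|j-j'|)\ge q+2$ thin cells, contrary to (c). So $D$ consists of *clusters* $\{j\}$ or $\{j,j+1\}$ that are more than $9q$ apart.

The next lemma is the key step. It asserts no lower bound on the coefficients indexed by $D$.

**LEMMA 3.** *Under* (a)–(c), *the spline $s=s_\varepsilon=\sum\beta_jB_j$ satisfies $s\le C$, and $|\beta_j|\le C$ for $j\notin D$.*

PROOF. By (a), (5) and (8), the measures $\mu_\varepsilon$ and $e^s\,dx$ give each cell mass at most $C$. Put
$$R_k=\max\{|\beta_j|:j\notin D,\ |j-k|\le3q\}.$$
We first show that
$$\sup_{I_k}s\le C+\log(1+R_k).\tag{10}$$

Let $U=[k-1,k+2]\cap[0,K]$. At most one cluster has a member living on a cell of $U$. Suppose there is one, with least member $j$. On $I_{j-q+1}$ the only B-spline indexed by $D$ is $B_j$. Jensen's inequality gives $\int s\le C$ over that cell, whence $\beta_j\le C(1+R_k)$. If $j+1\in D$, the cell $I_{j+1}$ gives the same upper bound for $\beta_{j+1}$.

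It follows that $s=t-\psi$ on $U$, where $t$ is Lipschitz with constant $C(1+R_k)$ and $\psi=aB_j+a'B_{j+1}$ with $a,a'\ge0$. If there is no such cluster, this holds with $\psi=0$. The derivative $\psi'$ has B-spline coefficients $a,\ a'-a,\ -a'$, which change sign at most once. By the variation-diminishing property, $\psi$ is unimodal.

From any $x\in I_k$ we can therefore move a unit distance within $U$ in a direction along which $\psi$ does not increase. Thus
$$C\ge\int_Ue^s\ge e^{s(x)}\int_0^1e^{-C(1+R_k)u}\,du\ge\frac{c\,e^{s(x)}}{1+R_k},$$
which proves (10).

Now fix a cell index $k_0$ and a number $0<\alpha\le1$. Call the step from $i$ to $i+1$ *free* if $j-q+1\le i<j$ for some $j\in D$. Let $\ell(i)$ be the number of steps between $i$ and $k_0$ that are not free, and set $w_i=e^{-\alpha\ell(i)}$. Each cluster frees at most $q$ steps, so $\sum w_i\le C/\alpha$. If $B_j$ lives on $I_k$, then $|w_j-w_k|\le C\alpha w_k$, and $w_j=w_k$ when $j\in D$. Consequently the spline $t=\sum w_j\beta_jB_j$ satisfies $|t-w_ks|\le C\alpha w_kR_k$ on $I_k$. Inserting it in (8) gives
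$$\sum_kw_k\Big(\int_{I_k}se^s-\int_{I_k}s\,d\mu_\varepsilon\Big)\le C\alpha\sum_kw_kR_k.$$
Use $se^s\ge-1$, the identity $-s=|s|-2s_+$, and (10). The result is
$$\sum_kw_k\int_{I_k}|s|\,d\mu_\varepsilon\le C\sum_kw_k\big(1+\log(1+R_k)+\alpha R_k\big).$$

Every $B_j$ with $j\notin D$ lives on a full cell, and weights at bounded distance are comparable. So by (9) the left side is at least $c\sum w_kR_k$. None of these constants depends on $\alpha$. Since $\log(1+R)\le\alpha R+\log(1/\alpha)$, a small fixed $\alpha$ yields
$$R_{k_0}\le\sum_kw_kR_k\le C\sum_kw_k\le C.$$
As $k_0$ was arbitrary, this and (10) prove the lemma. □

For any index set $D$, call a cell *regular* if no $B_j$ with $j\in D$ lives on it. Let $\mathscr I$ be the union of the other cells. We say that $\hat f$ is *regular off $D$* if there are numbers $\beta_j$, $j\notin D$, bounded in absolute value by $C$, such that $\hat f=\exp\sum\beta_jB_j$ on every regular cell. In that case put $\Delta_j=\beta_j-\beta_j^*$, where $\log f^*=\sum\beta_j^*B_j$. The $\beta_j^*$ are bounded by (1) and (4).

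**LEMMA 4.** *If $\hat f$ is regular off $D$ and $1\le r<\infty$, then*
$$\sum_{j\notin D}|\Delta_j|^r\le C_r\Big(\sum_j|\xi_j|^r+|D|\Big).$$
*If also $D=\emptyset$, then $\max|\Delta_j|\le C\max|\xi_j|$.*

PROOF. Let $\mathscr C$ consist of the indices at distance at least $q$ from $D$. The corresponding B-splines live only on regular cells. On these cells $\hat f-f^*=\omega\sum\Delta_kB_k$ with $c\le\omega\le C$. Since $\hat f$ is matching,
$$\sum_k\Gamma_{jk}\Delta_k=\xi_j\quad(j\in\mathscr C),\qquad\Gamma_{jk}=\int\omega B_jB_k.$$
The matrix $(\Gamma_{jk})_{j,k\in\mathscr C}$ is symmetric and banded, and by (4) its spectrum lies in $[c,C]$. The entries of the inverse of such a matrix decay geometrically away from the diagonal, with constants depending only on the bandwidth and the spectral bounds [Demko, Moss and Smith (1984)]. The inverse is thus bounded on $\ell_r$ for $1\le r\le\infty$.

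There are at most $C|D|$ indices outside $\mathscr C\cup D$. Their $\Delta_k$ are bounded and enter at most $C|D|$ equations. Moving these terms to the right side proves the lemma. □

**LEMMA 5.** *Suppose that $\lambda\to\infty$, that $E|D|\le CKe^{-c\lambda}$, and that $\hat f$ is regular off $D$ with high probability. Then*
$$\int(\hat f-f^*)^2=(1+o_P(1))\frac K\lambda+\int_{\mathscr I}\hat f^2.$$

PROOF. Write $h=\hat f-f^*=h_1+h_2$, where $h_2=h1_{\mathscr I}$. Let $\Pi$ be the orthogonal projection of $L_2[0,K]$ onto $\mathscr S$. By (5), (6) and Schwarz's inequality,
$$\sum_{I_k\subset\mathscr I}\Big[1+\Big(\int_{I_k}|h|\Big)^2\Big]\le C|D|+C\Big(|D|\sum_j\xi_j^4\Big)^{1/2}=o_P(K/\lambda).$$
Hence $\int h_2^2=\int_{\mathscr I}\hat f^2+o_P(K/\lambda)$. Also, by (4),
$$\int(\Pi h_2)^2\le C\sum_j\Big(\int B_jh_2\Big)^2=o_P(K/\lambda).$$

Let $t=\sum_{j\notin D}f(j\wedge K)\Delta_jB_j$. Expand the exponential on the regular cells, and use (1) and the uniform continuity of $f$. This gives
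$$\int(h_1-t)^2\le C\sum\Delta_j^4+o(1)\sum\Delta_j^2+C|D|,$$
which is $o_P(K/\lambda)$ by Lemma 4 and (6). As $h_1-\Pi h=(h_1-\Pi h_1)-\Pi h_2$, we obtain $\int(h_1-\Pi h)^2=o_P(K/\lambda)$. It remains to show that $\int(\Pi h)^2=(1+o_P(1))K/\lambda$.

Let $\kappa$ be the kernel of $\Pi$, which is bounded by (4). Let $\bar\kappa$ be $\kappa$ centered in each argument under the law of $X_1$. Because $\hat f$ is matching,
$$\int(\Pi h)^2=\lambda^{-2}\sum_{i,i'}\bar\kappa(X_i,X_{i'}).$$
Since $E\kappa(X_1,X_2)^2\le CJ/K^2$, the terms with $i\ne i'$ have sum $O_P(n/\sqrt K)$.

For an interval $I$, the integral $\int_I\kappa(x,x)\,dx$ is at most the dimension of $\mathscr S|_I$, which is $|I|+O(1)$. The integral over $[0,K]$ is $J$. Taking complements, we find that $\int_I\kappa(x,x)\,dx=|I|+O(1)$. Therefore $E\kappa(X_1,X_1)=K^{-1}\int\kappa(x,x)f(x)\,dx\to1$, and the diagonal terms have sum $n(1+o_P(1))$. Finally, $n/\lambda^2=K/\lambda$. □

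We can now prove Theorem 1(i). Under (a)–(c), Lemmas 1 and 3 show that $l$ is bounded above and $\hat f\le C$. Letting $\varepsilon\to0$ along a sequence on which the bounded coefficients converge, we see that $\hat f$ is regular off $D$. Since $\int_{\mathscr I}\hat f^2\le C|D|=o_P(K/\lambda)$, Lemma 5 gives the $L_2$ statement.

If $\rho>1$, then $D=\emptyset$ with high probability by Lemma 2, and the $L_\infty$ statement follows from Lemma 4 and (7). If $\rho\le1$, then $\log(J)/\lambda\ge c$, and it follows from $\hat f\le C$.

We turn to the lower bounds.

**LEMMA 6.** *Let $W_j$ be disjoint intervals of bounded length, and let $\phi_j\ge0$ be bounded functions vanishing outside $W_j$. Put $\zeta_j=\phi_j(X)$ if $W_j$ contains exactly one observation $X$, and $\zeta_j=0$ otherwise. Then*
$$\operatorname{var}\sum\zeta_j\le\sum E\zeta_j^2+o(1)\Big(\sum E\zeta_j\Big)^2.$$

PROOF. Let $\pi_j=P(X_1\in W_j)=O(1/K)$. Then $E\zeta_j=n(1-\pi_j)^{n-1}E\phi_j(X_1)$. For $j\ne k$,
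$$E\zeta_j\zeta_k=n(n-1)(1-\pi_j-\pi_k)^{n-2}E\phi_j(X_1)E\phi_k(X_1)\le\frac{E\zeta_j\,E\zeta_k}{(1-\pi_j)(1-\pi_k)}.\qquad\square$$

**LEMMA 7.** *Suppose that $a\ge0$ and $(q+2)\limsup\rho<1-a$. In each interval $(i,i+q+2)\subset[0,K]$ with $i$ an integer, mark a nonrandom subinterval of length at least $n^{-a}$. With high probability, one of these intervals contains exactly one observation, and this observation lies in its marked subinterval.*

PROOF. For each $\gamma>0$ there are at least $cK$ disjoint intervals of this kind on which $f\le(1+\gamma)f_0$. The expected number of them having the stated property is at least
$$cn^{1-a}\exp\big(-(1+2\gamma)(q+2)f_0\lambda\big).$$
This tends to infinity for small $\gamma$. Apply Lemma 6 and Chebyshev's inequality. □

Let $q\ge3$ and $\limsup\rho<1/(q+2)$. By Lemma 7, with high probability some $W=(i,i+q+2)$ contains just one observation $x$, and $x\in(i+2,i+q)$. Put $j=i+q-1$ and $\mathbf b=(B_j,B_{j+1},B_{j+2})^t$. All three entries of $\mathbf b(x)$ are positive.

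We use the osculatory form of the Schoenberg–Whitney theorem [Karlin and Ziegler (1966); de Boor (1976); Schumaker (1981), Chapter 4]. Let $y_0\le y_1\le y_2$ be points, not all equal, with $B_{j+k}(y_k)>0$ for $k=0,1,2$. The theorem says that $\det(\mathbf b(y_0),\mathbf b(y_1),\mathbf b(y_2))>0$, where the second occurrence of a repeated point is read as a derivative.

It follows that the spline
$$t(y)=\det(\mathbf b(x),\mathbf b'(x),\mathbf b(y))$$
is positive on $W\setminus\{x\}$ and zero elsewhere. A matching density $g$ would have $\int tg=\int t\,d\mu=0$, and so would vanish almost everywhere on $W$. This contradicts $\int B_jg=B_j(x)/\lambda>0$. By Lemma 1, $\sup l=\infty$, and (ii) is proved.

Now let $q=2$, so that $B_j$ is the hat function centered at $j$. For $2\le j\le K-2$, put $W_j=(j-2,j+2)$. Let $E_j(v)$ be the event that $W_j$ contains exactly one observation and that its distance $u_j$ from $j$ is less than $v$. Set $v_0=1/(32f_1(1+\lambda))$.

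**LEMMA 8.** *On $E_j(v_0)$, the cell containing the observation includes an interval of length $4u_j$ over which $\int(g-f^*)\ge1/(4\lambda)$ for every matching density $g$.*

PROOF. By symmetry, let the observation be $j+u$. Then
$$m_{j-1}=0,\qquad m_j=(1-u)/\lambda,\qquad m_{j+1}=u/\lambda.\tag{11}$$
So $g=0$ almost everywhere on $(j-2,j)$. Moreover, $\int_{I_j}g\ge3/(4\lambda)$ and $\int_{I_j}(x-j)g\le u/\lambda$. By Markov's inequality, $g$ has mass at least $1/(2\lambda)$ on $[j,j+4u]$. The mass of $f^*$ there is at most $8f_1u\le1/(4\lambda)$. □

If $\limsup\rho<1/4$, choose $0<a<1-4\limsup\rho$. By Lemmas 7 and 8, with high probability every matching $g$ has $\|g-f^*\|_\infty\ge n^a/(16\lambda)$. Since $K\ge cn/\log n$, we have $\lambda\log J=O(\log^2n)$, and (iii) follows. This completes the proof of Theorem 1. □

**4. Proof of Theorem 2.** Throughout this section $q=2$. For $s=s_\varepsilon$, put
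$$H_j=e^{s(j)},\qquad a_j=\int_{I_j}B_je^s,\qquad b_j=\int_{I_j}B_{j+1}e^s,\qquad A_j=a_j+b_j.$$
By (8), $m_j^\varepsilon:=\int B_j\,d\mu_\varepsilon=b_{j-1}+a_j$. Quantities with indices out of range are zero.

If $s$ has slope $\sigma$ on $I_j$, integration by parts gives $H_j=A_j-\sigma a_j$ and $H_{j+1}=A_j+\sigma b_j$. From this and direct integration,
$$H_jb_j+H_{j+1}a_j=A_j^2,\qquad\int_{I_j}e^{2s}=\tfrac12A_j(H_j+H_{j+1}).\tag{12}$$

**LEMMA 9.** *For $j<K$,*
$$H_j\le\frac{2(m_j^\varepsilon+m_{j+1}^\varepsilon)(m_j^\varepsilon+m_{j+1}^\varepsilon+m_{j+2}^\varepsilon)}{m_{j+1}^\varepsilon}.$$
*The mirror image of this bound holds for $j>0$.*

PROOF. By (12), $H_j\le A_j^2/b_j$. In view of (5), it suffices to show that
$$m_{j+1}^\varepsilon=b_j+a_{j+1}\le2(b_j/A_j)(A_j+A_{j+1}).$$
If $j+1=K$ or $H_{j+2}\le H_j$, then $a_{j+1}\le b_j$, which is enough. Otherwise, consider the mean of $1-x$ under the density proportional to $z^x$ on $[0,1]$. It decreases in $z$. It equals $b_j/A_j$ at $z=H_j/H_{j+1}$, and $a_{j+1}/A_{j+1}$ at $z=H_{j+2}/H_{j+1}$. So $a_{j+1}\le(b_j/A_j)A_{j+1}$, which is again enough. □

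Almost surely no observation is a knot. Then $m_j>0$ implies that $m_{j-1}>0$ or $m_{j+1}>0$. If $m_j=0$, then $m_j^\varepsilon\le\varepsilon\le2m_i^\varepsilon$ for each neighbor $i$ of $j$. In either case Lemma 9 bounds $H_j$ uniformly in $\varepsilon$. So $l$ is bounded above, by Lemma 1.

Let $\varepsilon\to0$ along a sequence on which all the $H_j$ converge. From now on $H_j,a_j,b_j,A_j$ denote the limits. Then $\hat f(j+x)=H_j^{1-x}H_{j+1}^x$ for $0<x<1$, and (12) persists with $e^s=\hat f$. Lemma 9 persists with $m$ in place of $m^\varepsilon$ whenever the denominator is positive.

**LEMMA 10.** *Suppose that $\lambda=o(\log n)$, $v\le1/4$ and $\log(1/v)=o(\log n)$. Then*
$$\sum_j1_{E_j(v)}/u_j=(1+o_P(1))\,2nT.$$
*There is a nonrandom $u_*>0$ such that, with high probability, no $E_j(u_*)$ occurs, and such that the sum restricted to $u_j\ge u_*$ has mean $(1+o(1))2nT$.*

PROOF. On $E_j(v)$, the variable $u_j$ has subdensity
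$$\lambda(1-p_j)^{n-1}[f(j+u)+f(j-u)]=(1+o(1))\,2\lambda f(j)e^{-np_j},$$
uniformly in $j$ and $0<u<v$. The sum of these over $j$ is $(1+o(1))\tau$, where $\tau=2nT/\log n$. By (3), $\tau=n^{1+o(1)}$.

Take $u_*=1/(\tau\sqrt{\log n})$. Some $E_j(u_*)$ occurs with probability $O(\tau u_*)=o(1)$. The restricted sum has mean $(1+o(1))\tau\log(v/u_*)=(1+o(1))\tau\log n$. The second moments of its terms add up to $O(\tau/u_*)=o(\tau^2\log^2n)$. Apply Lemma 6 to each residue class of $j$ modulo 4. □

If $T\to\infty$, then $\lambda=O(\log\log n)$ by (3). The intervals that Lemma 8 supplies for different $j$ are disjoint. By Schwarz's inequality and Lemma 10, every matching $g$ satisfies
$$\int(g-f^*)^2\ge\sum_j\frac{1_{E_j(v_0)}}{64\lambda^2u_j}=(1+o_P(1))\frac{KT}{32\lambda}.$$
This proves (ii).

For (i), assume that $\lambda\to\infty$. Redefine $D$ as the set of $j$ such that $m_i\notin[f_0/4,2f_1]$ for some index $i$ with $|i-j|\le2$. Since $f_0/2\le Em_i\le f_1$, (6) gives $P(j\in D)\le Ce^{-c\lambda}$. In particular, $D\subset[5,K-5]$ with high probability, and we consider only such $j$ below.

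For $j\notin D$, Lemma 9 bounds $H_{j-1}$, $H_j$ and $H_{j+1}$ by $C$. Then $f_0/4\le m_j\le2\int_0^1H_j^{1-x}C^x\,dx$, so $H_j\ge c$. Thus $\hat f$ is regular off $D$.

Put $Z_j=H_j(A_{j-1}+A_j)/2$. By (12), $\int_{\mathscr I}\hat f^2=\sum_{j\in D}Z_j+O(|D|)$. In view of Lemma 5, we have to show that
$$\sum_{j\in D}Z_j=(1+o_P(1))\frac{KT}\lambda+o_P\Big(\frac K\lambda\Big).\tag{13}$$

Let $N_j$ and $S_j$ count the observations in $W_j$ and in $(j-3,j+3)$, respectively. Put
$$U_j=\lambda(m_{j-1}+m_j+m_{j+1})\le N_j,$$
$$V_j=\lambda(m_{j-1}+m_{j+1})=\sum_{X_i\in W_j}\operatorname{dist}(X_i,\{j-2,j,j+2\}).$$
If $N_j=0$, then $Z_j=0$. Otherwise, use Lemma 9 on the side where $m_{j\pm1}$ is larger. This gives
$$H_j\le\frac{4U_jS_j}{\lambda V_j},\qquad Z_j\le\frac{2U_j^2S_j}{\lambda^2V_j}.\tag{14}$$

Set $v=\lambda^{-4}$ and $E_j=E_j(v)$. The event $E_j$ implies that $j\in D$. Outside $E_j$ there are three cases with $N_j\ge1$, and in each the expected contribution of the index $j$ to (13) is $o(1/\lambda)$.

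1. Suppose that $V_j\ge v$. Then $Z_j\le2\lambda^2S_j^3$, and $E(S_j^3;\,j\in D)\le C\lambda^3e^{-c\lambda}$ by Schwarz's inequality.

2. Suppose that $V_j<v$ and $N_j\ge2$. Given $N_j$ and $S_j$, the observations in $W_j$ are independent with bounded density. So, conditionally, $P(V_j\le u)\le Cu^2$ and $E(V_j^{-1};V_j<v)\le Cv$. The expected contribution is at most $Cv\lambda^{-2}ES_j^3\le C\lambda^{-3}$.

3. Suppose that $N_j=1$ and the observation is within $v$ of $j-2$ or $j+2$. Then $U_j=V_j<v$, and $Z_j\le2vS_j/\lambda^2$.

It remains to evaluate $\sum1_{E_j}Z_j$. Let $E_j'$ be the part of $E_j$ on which $m_i\in[f_0/4,2f_1]$ for $2\le|i-j|\le4$.

**LEMMA 11.** *On $E_j'$, $Z_j=(1+o(1))/(2\lambda^2u_j)$, uniformly in $j$ and in the sample.*

PROOF. Let the observation be $j+u$. By (11), $A_{j-1}=0$, $a_j=(1-u)/\lambda$ and $b_j\le u/\lambda$. Hence $A_j=(1+o(1))/\lambda$, and both $H_j$ and $H_{j+1}$ are positive. Put $\sigma=\log(H_j/H_{j+1})$.

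The density proportional to $e^{-\sigma x}$ on $[0,1]$ has mean $b_j/A_j\le2v$. Therefore $\sigma\to\infty$, $b_j/A_j=(1+o(1))/\sigma$, and
$$H_j=(1+o(1))\sigma A_j=\frac{1+o(1)}{\lambda^2b_j}\ge\frac{\lambda^3}2.$$
On the other hand, $H_{j+2}\le C$ by Lemma 9. Now
$$\frac{a_{j+1}}{b_j}=\frac{\int_0^1(1-x)e^{\sigma x}(H_{j+2}/H_j)^x\,dx}{\int_0^1(1-x)e^{\sigma x}\,dx}\to0,$$
because the weight concentrates at $x=1$ and $H_{j+2}/H_j\to0$. Since $b_j+a_{j+1}=u/\lambda$, we obtain $b_j=(1+o(1))u/\lambda$. Thus $H_j=(1+o(1))/(\lambda u)$, and $Z_j=H_jA_j/2$ has the stated form. □

On $E_j$, both $Z_j$ and $1/(2\lambda^2u_j)$ are at most $2S_j/(\lambda^2u_j)$. Given $E_j$ and $u_j$, the other $n-1$ observations are independent, with density proportional to $f$ outside $W_j$. So Bernstein's and Schwarz's inequalities give
$$E(S_j\mid E_j,u_j)\le C\lambda,\qquad E(S_j1_{E_j\setminus E_j'}\mid E_j,u_j)\le C\lambda e^{-c\lambda}.\tag{15}$$

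Suppose first that $\lambda<\sqrt{\log n}$. By (15) and the truncation in Lemma 10, the events $E_j\setminus E_j'$ contribute $o_P(nT/\lambda^2)$ to both $\sum1_{E_j}Z_j$ and $\sum1_{E_j}/(2\lambda^2u_j)$. Lemmas 10 and 11 then give $\sum1_{E_j}Z_j=(1+o_P(1))nT/\lambda^2$. This proves (13).

Suppose next that $\lambda\ge\sqrt{\log n}$, so that $T\to0$. With high probability no observation is within $n^{-2}$ of a knot. The subdensity of $u_j$ on $E_j$ is at most $C\lambda e^{-c\lambda}$. By (15),
$$\sum_jE(Z_j;\,E_j,\ u_j\ge n^{-2})\le CKe^{-c\lambda}\log n=o(K/\lambda).$$
So (13) holds in this case too, and (i) is proved.

For (iii), suppose that $\liminf\rho>\rho_r$. By Lemma 4 and (6), the regular cells contribute $O_P(K\lambda^{-r/2})$ to $\int|\hat f-f^*|^r$. We have $\int_{I_j}\hat f^r\le A_j(H_j^{r-1}+H_{j+1}^{r-1})$. By (7) and (14), with high probability the other cells therefore contribute at most
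$$C\lambda^{5r}|D|+C\Big(\sum_{j:\,0<V_j<v}\lambda/V_j\Big)^{r-1}.\tag{16}$$
The first term is $o_P(K\lambda^{-r/2})$.

If $0<V_j\le u\le v$, then one observation lies in a fixed subset of $W_j$ of length $4u$, and none lies in the rest of $W_j$. This has probability at most $C\lambda ue^{-4f_0\lambda}$. Truncating at $V_j\ge n^{-2}$ as before, we find that the sum in (16) is $O_P(K\lambda^2e^{-4f_0\lambda}\log n)$. Since $K\le n$ and $4(r-1)f_0\lambda\ge(1+c)(r-2)\log n$, the second term in (16) is also $o_P(K\lambda^{-r/2})$.

If instead $\limsup\rho<\rho_r$, choose $a$ with $1/(r-1)<a<1-4\limsup\rho$. By Lemmas 7 and 8 and Hölder's inequality, with high probability every matching $g$ satisfies
$$\lambda^{r/2}\|g-f^*\|_r^r\ge c\,n^{a(r-1)-1}\lambda^{1-r/2}.$$
As $\lambda=O(\log n)$, this completes the proof of Theorem 2. □

**5. Proof of Theorem 3.** Suppose that $\liminf\rho>1/q$. By Lemma 2 and (b), the set $D$ of Section 3 is empty with high probability. Then $\log\hat f\in\mathscr S$ by Lemma 3. Since $\hat f$ is matching and $l$ is concave, $\hat\theta$ exists. By Lemma 4, (6) and (7),
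$$\sum\Delta_j^2=O_P(J^2/n),\qquad\max|\Delta_j|=O_P\big(\sqrt{J\log(J)/n}\big).$$
The vector $\hat\theta-\theta^*$ is obtained by centering $(\Delta_j)$, so it obeys the same bounds. Using B-splines with coincident end knots changes only $q-1$ coefficients at each end, through a fixed linear map, and does not affect these bounds.

Suppose that $\limsup\rho<1/q$. As in Lemma 7, there are at least $cK$ disjoint B-spline supports on which $f\le(1+\gamma)f_0$. The expected number of them containing no observation is at least $cK\exp(-(1+2\gamma)qf_0\lambda)$. This tends to infinity for small $\gamma$, because $K\ge cn/\log n$.

The events that disjoint intervals are empty are negatively correlated. So, by Chebyshev's inequality, $m_j=0$ for some $j$ with high probability. No strictly positive density is then matching, and $\hat\theta$ does not exist. □

**6. Proof of Theorem 4.** We return to the scale $[0,1]$. For $y$ in the cell with index $k$, put
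$$\phi_y=1_{[0,y]}-\sum_{j<k}B_j.$$
This function takes values in $[0,1]$, vanishes outside $q$ consecutive cells, and has total variation at most 2. By (1) and (2),
$$(\hat F-F_n)(y)-(F^*-F)(y)=\int\phi_y\,d(\hat F-F^*)-\int\phi_y\,d(F_n-F).$$

The oscillation of $F_n-F$ over intervals of length $O(1/K)$ is uniformly $o_P(n^{-1/2})$, by asymptotic equicontinuity of the empirical process. The last integral is therefore uniformly $o_P(n^{-1/2})$.

If $K\le n^{2/3}$, Theorem 1(i) bounds the first integral by
$$(q/K)\|\hat f-f^*\|_\infty=O_P\big(\sqrt{\log(J)/(nJ)}\big)=o_P(n^{-1/2}).$$
If $K>n^{2/3}$, then $\int\phi_y\,dF^*=O(1/K)$. Also, by (2) and (5), $\int\phi_y\,d\hat F$ is at most a constant times the empirical mass of $3q$ consecutive cells. That mass is uniformly $O(1/K)+o_P(n^{-1/2})$. This proves the first assertion.

Since $\|F_n-F\|_\infty=O_P(n^{-1/2})$, the bound for $\hat F-F^*$ follows. Finally, $|F^*(\hat Q(p))-p|\le\|\hat F-F^*\|_\infty$ for $0<p<1$, and $f^*\ge c$. This gives the bound for $\hat Q-Q^*$. □
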